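\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{Definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bOLS}{\widehat\beta_{\mathrm{OLSVAR}}}
\newcommand{\bRR}{\widehat\beta_{\mathrm{RRVAR}}}
\newcommand{\bRE}{\widehat\beta_{\mathrm{REVAR}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}

\title{\bf Worst-case Efficiency of Reduced-rank Envelope Vector Autoregressions}
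\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reduced-rank envelope vector autoregressive (REVAR) model of Samadi and Herath (2024) imposes an envelope of dimension $u$ on a $q$-dimensional autoregression of rank $d$. With Gaussian errors, its maximum likelihood estimator is asymptotically at least as efficient as the reduced-rank estimator at each fixed parameter having these dimensions. We measure how far this ordering is from holding uniformly. The errors are Gaussian, the dimensions are correctly specified, and the parameter may drift with the sample size in a compact set of stable rank-$d$ models. The worst-case ratio of the two asymptotic quadratic risks equals one if and only if $u=d$ or $u=q$. Otherwise, as $d/(q-u)\to0$, it lies between $1/2-o(1)$ and $1+o(1)$ times $\min(d,u-d)(q-u)$, and the constant is exactly $1/2$ when $u=d+1$. For a single coefficient, REVAR can be worse even than least squares by a factor of order $q-u$. The upper bounds rest on a second result: the chi-squared test for the envelope dimension is asymptotically valid uniformly over such compact sets, including at the singular points of the model. Finally, a simple weighted estimator keeps the pointwise efficiency of REVAR and has worst-case ratio one.
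\end{abstract}

\section{Introduction}

Vector autoregressive (VAR) models are a standard description of the joint dynamics of economic time series (L\"utkepohl, 2005). Their size grows quadratically with the number of series, so they are often fitted under restrictions. The reduced-rank VAR (RRVAR) model restricts the rank of the coefficient matrix (Velu et al., 1986; Anderson, 2002). The envelope VAR model (Wang and Ding, 2018), which builds on Cook et al. (2010), confines its columns to a reducing subspace of the error covariance matrix. Samadi and Herath (2024) imposed both restrictions, as Cook et al. (2015) had done in regression, and obtained the reduced-rank envelope VAR (REVAR) model.

Let $y_t\in\R^q$ and $x_t=(y_{t-1}',\dots,y_{t-p}')'$. We consider the stationary process
\begin{equation}\label{var}
y_t=\alpha+\beta x_t+\varepsilon_t,\qquad \varepsilon_t\overset{\rm iid}{\sim}\mathcal N(0,\Sigma),\qquad t=1,\dots,T.
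\end{equation}
For $1\le d\le u\le q$, the REVAR model is
\begin{equation}\label{revar}
\beta=\Phi\nu B,\qquad \Sigma=\Phi\Omega\Phi'+\Phi_0\Omega_0\Phi_0',
\end{equation}
where $(\Phi,\Phi_0)$ is orthogonal, $\Phi\in\R^{q\times u}$, $\nu\in\R^{u\times d}$ and $B\in\R^{d\times qp}$. The series $\Phi'y_t$ is called material, and the white noise $\Phi_0'y_t$ immaterial. Proposition 4 of Samadi and Herath (2024) orders the asymptotic covariance matrices of the maximum likelihood (ML) estimators. REVAR improves on RRVAR, which improves on ordinary least squares (OLSVAR).

This ordering concerns one fixed parameter. To conclude that a correct envelope does no harm in large samples, one needs it uniformly in the parameter. We show that the uniform statement is false exactly when $d<u<q$, which is the range in which REVAR differs from both of its parent models. We also find the size of the failure. When $d$ is small relative to $q-u$, the worst-case ratio of the REVAR risk to the RRVAR risk is $\min(d,u-d)(q-u)$ up to a factor that is asymptotically between $1/2$ and $1$. For $u=d+1$ it is asymptotic to $(q-u)/2$. In contrast, the chi-squared test for $u$ in Section 5.3 of their paper turns out to be uniformly valid, and this fact drives our upper bounds.

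The closest work in the envelope literature concerns selection of the dimension (Eck and Cook, 2017; Zhang and Mai, 2018) and the effective degrees of freedom of predictor envelopes (Jacobson and Zou, 2023). It is well known that model selection destroys uniformity (Leeb and P\"otscher, 2005), and the risk inflation of suitably penalized variable selection is logarithmic in the number of candidates (Foster and George, 1994). Here no dimension is selected, the fitted model is true, and the inflation is linear in the number of series. Correct convex constraints can also increase risk; see Al-Ghattas (2026) and Freyberger and Kappenberg (2026). We know of no earlier published bound, in either direction, on the worst-case relative risk of a correctly specified envelope estimator.

Several of our tools have precedents. Approximating constrained ML by projection onto a cone goes back to Chernoff (1954). Drton (2009) showed that at singular points the resulting likelihood ratio statistic can be larger or smaller than the nominal chi-squared variable. For a rank restriction arising with weak instruments, Guggenberger et al. (2012) proved that it is smaller. Klartag (2018) obtained a comparable Gaussian inequality for the distance to a complex-analytic set. Our proof uses a reflection, in the way that Ikawa et al. (2009) use reflections to show that a submanifold is minimal.

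Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, $\|\cdot\|_{\op}$ is the operator norm, and $C$ is an absolute constant whose value may change. Projections are orthogonal, and $Q=I-P$ for a projection $P$. We write
\[
m=q-u,\qquad r=\min(d,u-d).
\]

Section \ref{sec2} defines the worst-case ratio and presents the example behind the lower bounds. Section \ref{sec3} reduces ML estimation to a Gaussian projection problem. Section \ref{sec4} gives the risk bounds, and Section \ref{sec5} treats the test and the weighted estimator. Section \ref{sec6} concludes. All proofs are in the Supplementary Materials that follow it.

\section{REVAR Models with Drifting Parameters}\label{sec2}

\subsection{Model and Estimators}

The estimators of $\theta=(\beta,\Sigma)$ do not depend on $\alpha$, which we set to zero. The envelope is the smallest reducing subspace of $\Sigma$ that contains $\Span(\beta)$. Its dimension is
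\[
u(\theta)=\dim\Span(\beta,\Sigma\beta,\dots,\Sigma^{q-1}\beta).
\]
Put $\Theta_v=\{\theta:\Sigma>0,\ \rank(\beta)\le d,\ u(\theta)\le v\}$. A reducing subspace can always be enlarged by eigenvectors of $\Sigma$, so $\theta$ has the form \eqref{revar} if and only if $\theta\in\Theta_u$.

Let $\widehat\theta=(\bOLS,\widehat\Sigma)$ be the unrestricted conditional ML estimator, and let $\widehat\Gamma$ be the sample covariance matrix of $x_t$. Twice the drop in the conditional log-likelihood from $\widehat\theta$ to $\theta$ is
\begin{equation}\label{dev}
D_T(\theta)=T\Big[\log\frac{\det\Sigma}{\det\widehat\Sigma}-q+\tr\Sigma^{-1}\big\{\widehat\Sigma+(\bOLS-\beta)\widehat\Gamma(\bOLS-\beta)'\big\}\Big].
\end{equation}
The estimators $\bRE$ and $\bRR$ come from global minimizers of $D_T$ over $\Theta_u$ and $\Theta_q$. The likelihood ratio statistic for envelope dimension $v$ is
\[
\cM_{d,v}=\min_{\Theta_v}D_T-\min_{\Theta_q}D_T .
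\]

\subsection{Worst-case Relative Risk}

\begin{Definition}\label{adm}
A sequence $\theta_T=(\beta_T,\Sigma_T)\in\Theta_u$ is admissible if it converges to a limit $\theta_*=(\beta_*,\Sigma_*)$ with $\Sigma_*>0$, $\rank(\beta_*)=d$ and $\beta_*$ stable. It is exact if, in addition, $u(\theta_T)=u$ for every $T$.
\end{Definition}

Stable means that the companion matrix has spectral radius below one. The sample of size $T$ and its $p$ initial values come from the stationary process \eqref{var} with parameter $\theta_T$. We write $\Gamma$ for the covariance matrix of $x_t$ under $\theta_*$. Admissibility excludes near unit roots, nearly singular errors and a weakly identified rank.

\begin{Definition}\label{risk}
For a nonnegative quadratic form $\ell$ on $\R^{q\times qp}$, the asymptotic risk of an estimator $\widehat\beta$ along an admissible sequence is
\[
\cR(\widehat\beta,\ell)=\lim_{M\to\infty}\limsup_{T\to\infty}E\min\{M,\,T\ell(\widehat\beta-\beta_T)\}.
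\]
The worst-case ratio $K=K(d,u,p,q)$ is the smallest constant such that
\[
\cR(\bRE,\ell)\le K\,\cR(\bRR,\ell)
\]
for every $\ell$ and every exact admissible sequence.
\end{Definition}

Because of the truncation, a large $K$ cannot be caused by events of vanishing probability. If only constant sequences were allowed, the ordering of Samadi and Herath (2024) would give $K=1$.

\subsection{A REVAR Model with Weak Loadings}

Suppose $d<u<q$. Fix $0<\rho<1/q$ and nonzero numbers $c_1,\dots,c_{u-d}$. Let $\omega_1=1/\rho$ and $\omega_i=i$ for $i\ge2$, and consider
\begin{equation}\label{ex}
\begin{aligned}
y_{it}&=\rho\,y_{i,t-1}+\varepsilon_{it}, && 1\le i\le d,\\
y_{d+i,t}&=c_i\{\omega_i/(T\Gamma_{11})\}^{1/2}\,y_{1,t-1}+\varepsilon_{d+i,t}, && 1\le i\le u-d,\\
y_{it}&=\varepsilon_{it}, && u<i\le q,\\
\Sigma&=\diag(\rho,I_{d-1},\omega_1,\dots,\omega_{u-d},I_m),
\end{aligned}
\end{equation}
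where $\Gamma_{11}=\rho/(1-\rho^2)$ is the variance of $y_{1t}$. This VAR is stable and has rank $d$. The numbers $\rho,\omega_1,\dots,\omega_{u-d}$ are distinct, so its envelope is spanned by the first $u$ coordinates. The sequence is therefore exact, although $u(\theta_*)=d$. The number $c_i$ is the size of the coefficient $\beta_{d+i,1}$ measured in RRVAR standard errors.

\section{Estimation near a Smaller Envelope}\label{sec3}

\subsection{Local Parameterization}\label{sec31}

Fix a limit $\theta_*$ and put $u_*=u(\theta_*)$, $n=q-u_*$ and $k=u-u_*$. Then $0\le k\le u-d$ and $n-k=m$. Let $n_1,n_2,\dots$ be the multiplicities of the distinct eigenvalues of $\Sigma_*$ on the orthogonal complement of its envelope. ``Block diagonal'' will refer to these sizes.

Let $\cX$ be the space of pairs $z=(Z,W)$ with $Z\in\R^{n\times d}$ and $W$ symmetric and block diagonal of order $n$. Its norm is $|z|^2=\|Z\|^2+\|W\|^2/2$. A standard Gaussian element of $\cX$ is denoted by $\xi=(g,G)$. The entries of $g$ are independent $\mathcal N(0,1)$. Within the blocks of $G$, the off-diagonal entries have variance one and the diagonal entries have variance two. Define the closed cone
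\[
\cC_k=\{(a,S)\in\cX:\ Pa=a,\ PS=SP\text{ for some block diagonal projection $P$ of rank }k\}.
\]
The squared distance to it is
\begin{equation}\label{f}
f(z)=\dist^2(z,\cC_k)=\min_P\big\{\|QZ\|^2+\|QWP\|^2\big\},
\end{equation}
where $P$ runs over the same projections. On the original parameter space we use the Fisher information norm at $\theta_*$,
\begin{equation}\label{fisher}
|(\dot\beta,\dot\Sigma)|_*^2=\tr(\Sigma_*^{-1}\dot\beta\Gamma\dot\beta')+\tfrac12\tr\{(\Sigma_*^{-1}\dot\Sigma)^2\}.
\end{equation}

\begin{lem}\label{chart}
There are smooth coordinates $(\zeta_0,\zeta,z)$ centered at $\theta_*$, with $\zeta_0,\zeta$ Euclidean vectors and $z\in\cX$, that are orthonormal at $\theta_*$ for \eqref{fisher} and have the following properties.
\begin{enumerate}
\item[(i)] For $u_*\le v\le q$, the set $\Theta_v$ is given near $\theta_*$ by $\zeta_0=0$, $z\in\cC_{v-u_*}$.
\item[(ii)] On $\{\zeta_0=0\}$, the derivative of $\beta$ at the origin has the form $\cA\zeta+\cB Z$ for linear maps $\cA$ and $\cB$. The columns of $\cB Z$ are orthogonal to the envelope of $\theta_*$.
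\end{enumerate}
\end{lem}

Part (i) is an exact description of the model and not only a tangent approximation. This lets us handle loadings and eigenvalue gaps that vanish at arbitrary, unequal rates.

\subsection{Limit of the Maximum Likelihood Estimator}

Let $\mu_T\in\cC_k$ be $\sqrt T$ times the $z$-coordinate of $\theta_T$. It need not be bounded. Write $\pi_{\cD}(z)$ for the point of a closed set $\cD$ nearest to $z$, which is unique for almost every $z$. Closed sets are said to converge when their distance functions converge locally uniformly.

\begin{lem}\label{limit}
Every subsequence of an admissible sequence has a further subsequence along which $\cC_k-\mu_T$ converges to a closed set $\cD$. Along it, jointly in distribution,
\begin{gather*}
\sqrt T(\bRR-\beta_T)\to\cA\zeta+\cB g,\qquad
\sqrt T(\bRE-\beta_T)\to\cA\zeta+\cB\Delta,\\
\cM_{d,u}\to\dist^2(\xi,\cD).
\end{gather*}
Here $\zeta$ and $\xi=(g,G)$ are independent and standard Gaussian, and $\Delta$ is the $Z$-component of $\pi_{\cD}(\xi)$. Moreover, $\pi_{\cC_k}(\mu_T+\xi)-\mu_T\to\pi_{\cD}(\xi)$ almost surely.
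\end{lem}

The problem is thus to estimate $\mu=(a,S)\in\cC_k$ from $(Z,W)=\mu+\xi$. RRVAR estimates $a$ by $Z$. REVAR estimates it by $\widehat a=\widehat PZ$, where $\widehat P$ attains the minimum in \eqref{f}. The next lemma controls the residual at every point of the cone.

\begin{lem}\label{chi}
Let $m=n-k\ge1$. For all block sizes and every $\mu\in\cC_k$, the variable $f(\mu+\xi)$ is stochastically no larger than $\chi^2_{md}$.
\end{lem}

Substituting the true projection in \eqref{f} gives only a chi-squared bound with up to $m(d+k)$ degrees of freedom. Lemma \ref{chi} says that minimizing over $P$ always removes the surplus, even where $P$ is poorly identified or not identified at all.

\section{Asymptotic Properties}\label{sec4}

The limit $T\to\infty$ is part of the definition of $K$ and is always taken first. In this section, $o(1)$ refers to a subsequent limit in the dimensions with $d/m\to0$, and is uniform in $u$ and $p$.

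\begin{proposition}\label{main}
Consider the Gaussian model \eqref{var}--\eqref{revar}, with $m=q-u$ and $r=\min(d,u-d)$.
\begin{enumerate}
\item[(i)] $K=1$ if $u=d$ or $u=q$, and $K>1$ if $d<u<q$.
\item[(ii)] If $d<u<q$, then
\[
\sqrt K\le 1+\Big[\min\big\{md,\ d+(u-d)(\sqrt m+\sqrt d)^2\big\}\Big]^{1/2}.
\]
\item[(iii)] If $d<u$ and $d/m\to0$, then
\[
\{\tfrac12-o(1)\}\,rm\ \le\ K\ \le\ \{1+o(1)\}\,rm .
\]
\item[(iv)] If $u=d+1$ and $d/m\to0$, then $K=\{\tfrac12+o(1)\}\,m$.
\end{enumerate}
The upper bounds also hold along admissible sequences that are not exact.
\end{proposition}

The lower bounds come from \eqref{ex}, and the mechanism is as follows. The fitted envelope spends $d$ dimensions on the first $d$ series and must place the other $u-d$. Placing one on the series $y_{d+i}$ lowers $D_T$ by about $c_i^2+d$. Placing one among the $m$ white noise series should, by a parameter count, lower it by about $d$. In fact it lowers it by about $m/2$, because some combination of these series is both well correlated with a fitted factor and nearly an eigenvector of the residual covariance matrix. This opportunity arises once for each of the $d$ factors. Noise can therefore displace $r$ true directions, each with $c_i^2$ almost as large as $m/2$.

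Samadi and Herath (2024) compare estimators by Frobenius error and by standard errors of individual coefficients. The loss is visible on both scales, and also relative to least squares.

\begin{proposition}\label{example}
Suppose $d<u$ and $d/m\to0$. The constants $\rho$ and $c_i$ in \eqref{ex} can be chosen, depending on the dimensions, so that the following statements hold together.
\begin{enumerate}
\item[(i)] For squared error in the single coefficient $\beta_{d+1,1}$, the asymptotic risk of REVAR is at least $\{1/2-o(1)\}m$ times that of RRVAR, and at least $\{1/2-o(1)\}m$ times that of OLSVAR.
\item[(ii)] For the loss $\|\widehat\beta-\beta\|^2$, it is at least $\{1/2-o(1)\}m$ times that of RRVAR, and at least $\{1/2-o(1)\}m/p$ times that of OLSVAR.
\item[(iii)] An interval for $\beta_{d+1,1}$ that is centered at the REVAR estimate, and whose half-width is at most a fixed multiple of the OLSVAR standard error, has asymptotic coverage $o(1)$.
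\end{enumerate}
\end{proposition}

Parts (i) and (iii) do not depend on the common variance of the immaterial series. Their proof is unchanged if $I_m$ in \eqref{ex} is replaced by $\omega I_m$ for any $\omega$ different from the $\omega_i$. Large immaterial variation, the setting most favorable to envelopes, gives no protection.

\section{Testing and Using the Envelope Dimension}\label{sec5}

\subsection{Uniform Validity of the Chi-squared Test}

Samadi and Herath (2024) compare $\cM_{d,u}$ with the $\chi^2_{(q-u)d}$ distribution. The usual justification requires the null model to be smooth at the true parameter. Lemmas \ref{limit} and \ref{chi} remove that requirement.

\begin{proposition}\label{test}
Let $u<q$, and let $\mathcal S\subset\Theta_u$ be a compact set of stable parameters of rank $d$. Under Gaussian errors, for every $x>0$,
\[
\limsup_{T\to\infty}\ \sup_{\theta\in\mathcal S}\ \Pr\nolimits_\theta(\cM_{d,u}>x)\ \le\ \Pr\big(\chi^2_{(q-u)d}>x\big).
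\]
Equality holds if $u(\theta)=u$ for some $\theta\in\mathcal S$.
\end{proposition}

No condition is placed on eigenvalue gaps or multiplicities, and $\mathcal S$ may contain parameters whose envelope is smaller than $u$.

\subsection{An Estimator with Worst-case Ratio One}

The loss in Proposition \ref{main} arises when the data do not clearly separate dimension $u$ from dimension $u-1$. The remedy is to move towards the larger, reduced-rank model in that event. For $d<u<q$, define
\[
\widetilde\beta=w_T\bRE+(1-w_T)\bRR,\qquad w_T=\frac{\cM_{d,u-1}}{\cM_{d,u-1}+\log T}.
\]
Averaging envelope fits was proposed by Eck and Cook (2017), whose information criterion weights favor the smaller dimension in the same event. Like an average of reduced-rank fits in general, $\widetilde\beta$ need not have rank exactly $d$.

\begin{proposition}\label{repair}
Let $d<u<q$ and let the errors be Gaussian. Then $\cR(\widetilde\beta,\ell)\le\cR(\bRR,\ell)$ for every admissible sequence and every $\ell$. At each fixed stable parameter with rank $d$ and $u(\theta)=u$, we have $\sqrt T(\widetilde\beta-\bRE)\to0$ in probability. No estimator, substituted for $\bRE$ in Definition \ref{risk}, has worst-case ratio below one.
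\end{proposition}

Hence $K$ is exactly the factor by which the worst-case relative risk of REVAR can be reduced, and the reduction costs nothing in pointwise asymptotic variance.

\section{Discussion}\label{sec6}

We examined whether two pointwise results for the Gaussian REVAR model hold uniformly over compact sets of stable rank-$d$ parameters. The validity of the chi-squared test does. The efficiency ordering does not, unless $u=d$ or $u=q$. When $d$ is small relative to $q-u$, it fails by a factor of order $\min(d,u-d)(q-u)$. The failure belongs to the ML estimator and not to the model, since a weighted estimator avoids it.

The results have limits. They concern the global maximizer of the likelihood, and the dimensions grow only after $T\to\infty$. The large ratios are attained with equal immaterial variances, and we do not claim that they are typical. The exact constant is established only for $u=d+1$. For $u\ge d+2$ it is located between $1/2$ and $1$, and we have not determined it. The three applications tabulated in the main text of Samadi and Herath (2024) all select $u=d+1$. There $d$ is not small relative to $q-u$, so only parts (i) and (ii) of Proposition \ref{main} apply to those dimensions. We report no numerical experiments.

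\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\bigskip
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Proof of Lemma \ref{chart}}

Let $\mathcal P$ be the manifold of parameters with $\rank(\beta)=d$. It coincides with $\Theta_q$ near $\theta_*$. The orthogonal group acts on $\mathcal P$ by $O\cdot(\beta,\Sigma)=(O\beta,O\Sigma O')$. This action preserves $u(\theta)$. It also preserves the Riemannian metric obtained from \eqref{fisher} by replacing $\Sigma_*$ with $\Sigma$ and keeping $\Gamma$ fixed. We use it only as a symmetry of the parameter space, not of the time series. Observe that $u(\theta)\le v$ if and only if $\theta$ is fixed by a symmetric orthogonal matrix having the eigenvalue $-1$ with multiplicity $q-v$.

Choose orthonormal coordinates for the response in which
\[
\Sigma_*=\diag(\Omega,\omega_1I_{n_1},\omega_2I_{n_2},\dots),\qquad \beta_*=\binom{A}{0}B,\qquad B\Gamma B'=I_d,
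\]
where $\Omega$ has order $u_*$ and the $\omega_j$ are distinct. An orthogonal matrix that fixes $\theta_*$ fixes every $\Sigma_*^i\beta_*$, and hence fixes the envelope pointwise. So the stabilizer of $\theta_*$ is $H=\{I_{u_*}\}\times\prod_jO(n_j)$.

Let $N$ be the orthogonal complement, in the tangent space of $\mathcal P$, of the tangent space to the orbit of $\theta_*$. We use the slice theorem for a compact group of isometries (Bredon, 1972, Chapter VI, Section 2): for small $y\in N$, the stabilizer of the Riemannian exponential $\mathrm{Exp}(y)$ in the whole group equals the stabilizer of $y$ in $H$. Let $X$ range over a complement of the Lie algebra of $H$ among skew-symmetric matrices. Let $\zeta_0$ range over the normal space of $\mathcal P$ at $\theta_*$. By the inverse function theorem,
\[
(\zeta_0,X,y)\longmapsto \zeta_0+e^X\cdot\mathrm{Exp}(y)
\]
is a local diffeomorphism in which $\mathcal P$ is $\{\zeta_0=0\}$. Its three arguments are orthogonal at the origin.

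It remains to identify $N$. Tangent vectors of the orbit are $(X\beta_*,X\Sigma_*-\Sigma_*X)$ with $X$ skew-symmetric. Give the envelope the block index $0$. For a tangent vector of $\mathcal P$, the rows of $\dot\beta$ in block $j\ge1$ have the form $\dot A_jB$. The tangent spaces of $\mathcal P$ and of the orbit both split along the following orthogonal pieces.
\begin{enumerate}
\item[(a)] The first $u_*$ rows of $\dot\beta$, together with $\dot\Sigma_{00}$. Here $H$ acts trivially.
\item[(b)] The blocks $\dot\Sigma_{ij}$ with $1\le i<j$. These are tangent to the orbit because $\omega_i\ne\omega_j$.
\item[(c)] The blocks $\dot\Sigma_{jj}=\omega_jW_j$. These lie in $N$ and have squared norm $\|W_j\|^2/2$.
\item[(d)] For each $j\ge1$, the matrix $\omega_j^{-1/2}(\dot A_j,\ \dot\Sigma_{j0}\Omega^{-1/2})\in\R^{n_j\times(d+u_*)}$, with the Frobenius norm. It is tangent to the orbit exactly when its rows lie in the row space of
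\begin{equation}\label{orbit}
\big(A,\ (\Omega-\omega_jI)\Omega^{-1/2}\big).
\end{equation}
\end{enumerate}
The matrix \eqref{orbit} has rank $u_*$. Otherwise an eigenvector of $\Omega$ would be orthogonal to $\Span(A)$ and could be removed from the envelope. The orthogonal complement of its row space therefore has dimension $d$. An orthonormal basis of that complement gives coordinates $Z_j\in\R^{n_j\times d}$.

Thus $N$ is the sum of a space on which $H$ acts trivially and a copy of $\cX$, on which $H$ acts by $(Z,W)\mapsto(OZ,OWO')$. Collect $X$ and the trivial part into $\zeta$, in orthonormal coordinates. The symmetric elements of $H$ with $q-v$ negative eigenvalues are $\diag(I,P-Q)$, where $P$ is block diagonal of rank $v-u_*$. Such an element fixes $(Z,W)$ exactly when $PZ=Z$ and $PW=WP$. This proves (i). Part (ii) follows from (c) and (d). \qed

\section{Proof of Lemma \ref{limit}}

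Along an admissible sequence the powers of the companion matrices decay geometrically, uniformly for large $T$. Hence $\widehat\Gamma\to\Gamma$ in probability. By the martingale central limit theorem, $\sqrt T(\widehat\theta-\theta_T)$ converges to a Gaussian vector that is standard for \eqref{fisher}. By Skorokhod's representation we may take these limits to be almost sure.

Two facts follow from \eqref{dev}. First, if $D_T(\theta)/T\to0$ along a sequence of values of $\theta$, then the eigenvalues of $\Sigma^{-1}\widehat\Sigma$ tend to one, and consequently $\theta\to\theta_*$. Second, if $\theta\to\theta_*$, then $D_T(\theta)=\{1+o(1)\}T|\theta-\widehat\theta|_*^2$.

Let $h(\theta)$ be $\sqrt T$ times the difference between the coordinates of $\theta$ and $\theta_T$ in Lemma \ref{chart}. The coordinates are smooth and orthonormal at $\theta_*$, so for $\theta\to\theta_*$,
\begin{equation}\label{quad}
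D_T(\theta)=\{1+o(1)\}\,|h(\theta)-h(\widehat\theta)|^2,\qquad h(\widehat\theta)\to(\zeta_0,\zeta,\xi),
\end{equation}
where the limit is standard Gaussian. Since $D_T(\theta_T)=O(1)$, both constrained estimators converge to $\theta_*$ and have bounded $h$. In terms of $h$, the RRVAR constraint is that the first component vanishes. Because $\cC_k$ is a cone, REVAR adds exactly the constraint that the last component lies in $\cC_k-\mu_T$.

The distance functions of the sets $\cC_k-\mu_T$ are 1-Lipschitz and vanish at zero. Along a subsequence they converge locally uniformly, and the limit is the distance function of its zero set $\cD$. By \eqref{quad}, every limit point of either constrained minimizer is a nearest point to $(\zeta_0,\zeta,\xi)$ in the limiting constraint set. These points are $(0,\zeta,\xi)$ and $(0,\zeta,\pi_{\cD}(\xi))$. The second is almost surely unique, because the nearest point is unique wherever the squared distance is differentiable. The same argument applies to $\pi_{\cC_k}(\mu_T+\xi)-\mu_T$. Lemma \ref{chart}(ii) and \eqref{quad} now give the stated limits. \qed

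\section{Proof of Lemma \ref{chi} and Proposition \ref{test}}\label{Schi}

For a block diagonal projection $P$ of rank $k$, write $\cX=\cX^+\oplus\cX^-$ and $z=z^++z^-$, where
\[
z^+=(PZ,\ PWP+QWQ),\qquad z^-=(QZ,\ QWP+PWQ).
\]
Then $f(z)=\min_P|z^-|^2$, and $f(z)-|z|^2=-\max_P|z^+|^2$ is concave. We use Alexandrov's theorem in the following form (Evans and Gariepy, 1992, Sections 6.3--6.4). A function that is locally a concave function plus a quadratic has a second-order expansion almost everywhere. Its distributional Hessian is the resulting pointwise Hessian plus a nonpositive singular measure.

\medskip\noindent\emph{Step 1. Almost everywhere,}
\begin{equation}\label{lap}
|\nabla f|^2=4f,\qquad \tr\nabla^2f\le2md .
\end{equation}
Fix a point $z=(Z,W)$ at which $f$ has a second-order expansion and $W$ has simple eigenvalues. Let $P$ be optimal at $z$. The function $y\mapsto|y^-|^2$ lies above $f$ and touches it at $z$. Hence $\nabla f(z)=2z^-$, which gives the first claim. It also follows that the Hessian form is at most $2$ on unit vectors and at most $0$ on $\cX^+$.

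Let $\mathcal H$ be the space of matrices $X=Y-Y'$ with $Y=QYP$ block diagonal. Then $\dim\cX^-=md+\dim\mathcal H$. Let $X$ act on $\cX$ by $X(Z,W)=(XZ,XW-WX)$. This operator is skew-adjoint, it maps $\cX^+$ into $\cX^-$ and $\cX^-$ into $\cX^+$, and its exponential preserves $f$. Expanding the exponential gives
\[
\{e^{tX}(z-tXz^+)\}^-=z^-+\tfrac12t^2X^2z^-+O(t^3).
\]
Therefore
\begin{equation}\label{curve}
f(z-tXz^+)\le f(z)-t^2|Xz^-|^2+O(|t|^3).
\end{equation}
So the Hessian form is at most $0$ on the subspace $\mathcal Hz^+\subset\cX^-$.

If $Xz^+=0$, then \eqref{curve} forces $Xz^-=0$. In that case $X$ commutes with $W$, and a skew-symmetric matrix that commutes with a symmetric matrix having simple eigenvalues is zero. Hence $\dim\mathcal Hz^+=\dim\mathcal H$, and $\cX^+\oplus\mathcal Hz^+$ has codimension $md$. Summing the Hessian form over orthonormal bases of $\cX^+$, of $\mathcal Hz^+$ and of their complement proves \eqref{lap}.

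\medskip\noindent\emph{Step 2. Comparison by the heat equation.}
Let $\psi$ be bounded, continuous and nondecreasing. For $t>0$ and $s\ge0$, put
\[
U(t,s)=\sum_{j\ge0}e^{-s/(2t)}\frac{\{s/(2t)\}^j}{j!}\,E\psi(t\chi^2_{md+2j}).
\]
This is $E\psi(\|v+\sqrt t\,\eta\|^2)$ for $\eta\sim\mathcal N(0,I_{md})$ and $\|v\|^2=s$. Hence $U_t=2sU_{ss}+md\,U_s$. The series shows that $U$ is nondecreasing in $s$, and that $U_s$ and $U_{ss}$ are bounded when $t$ is bounded away from zero.

Put $V(t,z)=U(t,f(z))$. By \eqref{lap}, almost everywhere in $z$,
\[
\tfrac12\tr\nabla^2V=\tfrac12U_s\tr\nabla^2f+2fU_{ss}\le V_t .
\]
Since $U_s\ge0$, the function $V(t,\cdot)$ is again locally a concave function plus a quadratic. The inequality therefore holds in the sense of distributions. It may be tested against a Gaussian density, because $V$ is bounded and $V_t$ grows at most quadratically. It follows that $t\mapsto EV(t,\mu+\sqrt{1-t}\,\xi)$ is nondecreasing on $(0,1)$. Letting $t$ tend to $0$ and to $1$, and using $f(\mu)=0$, we obtain
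\[
E\psi\{f(\mu+\xi)\}\le U(1,0)=E\psi(\chi^2_{md}).
\]
This proves Lemma \ref{chi}.

\medskip
For Proposition \ref{test}, take parameters in $\mathcal S$ that approach the upper limit, and pass to a convergent subsequence to which Lemma \ref{limit} applies. The limit of $\cM_{d,u}$ is $\lim f(\mu_T+\xi)$, which is stochastically no larger than $\chi^2_{md}$. The chi-squared distribution is continuous, so the portmanteau theorem gives the inequality. At a fixed parameter with $u(\theta)=u$ we have $k=0$, and the limit is $\|g\|^2\sim\chi^2_{md}$. \qed

\section{The Likelihood Gain from Noise}

We use two standard facts about an $N\times d$ standard Gaussian matrix $\Xi$ (Davidson and Szarek, 2001). First, $\|\Xi\|_{\op}$ has mean at most $\sqrt N+\sqrt d$ and variance at most one. Second, with probability at least $1-2e^{-t^2/2}$, the square roots of the eigenvalues of $\Xi'\Xi$ lie within $\sqrt d+t$ of $\sqrt N$. In particular,
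\begin{equation}\label{wishart}
E\|\Xi\|_{\op}^2\le(\sqrt N+\sqrt d)^2+1,\qquad E\|\Xi'\Xi-NI\|_{\op}^2\le C(Nd+d^2).
\end{equation}

\begin{lem}\label{gain}
Let $d\le m$. Let $W=S+G$ be symmetric and block diagonal of order at most $m$, with $S$ nonrandom and $G$ distributed as in Section \ref{sec31}. Let $(g,F)$ be an independent standard Gaussian matrix with the same number of rows, where $g$ has $d$ columns and $F$ has two. Write $W_j,g_j,F_j$ for the parts in block $j$, and put
\[
\cG=\sup\big\{2w'g_jc-\|c\|^2\|w\|^2-\|(W_j-\lambda I)w+F_js\|^2\big\}.
\]
The supremum is over blocks $j$, $\lambda\in\R$, $c\in\R^d$ and $\|w\|^2+\|s\|^2=1$. Then $E(\cG-m/2)_+\le C\sqrt{dm}$.
\end{lem}

\begin{proof}
Bars denote division by $\sqrt m$.

\emph{Quadratic forms.} Express the rows of $(g,F)$ in eigenbases of the $W_j$. List them block by block, and by increasing eigenvalue within each block. They are independent $\mathcal N(0,I_{d+2})$ vectors $v_i$. Put
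\[
\delta_1=m^{-1}\max_l\Big\|\sum_{i\le l}(v_iv_i'-I)\Big\|_{\op}.
\]
Doob's inequality and \eqref{wishart} give $E\delta_1\le C\sqrt{d/m}$. By summation by parts, for every block and every function $\psi$ with total variation $\mathrm{TV}(\psi)$,
\begin{equation}\label{qf}
\Big\|(\bar g_j,\bar F_j)'\psi(\bar W_j)(\bar g_j,\bar F_j)-\frac{\tr\psi(\bar W_j)}{m}I\Big\|_{\op}\le2\delta_1\{\sup|\psi|+\mathrm{TV}(\psi)\}.
\end{equation}

\emph{The smoothed spectrum.} Let $\eta_0=2^{-1/2}$, and put
\[
h_j(\lambda,\eta)=m^{-1}\tr\{(\bar W_j-\lambda I)^2+\eta^2I\}^{-1},\qquad \delta_2=\sup_{j,\lambda}\{h_j(\lambda,\eta_0)-1\}_+ .
\]
Note that $h_j\le\eta^{-2}$, so $\delta_2\le1$. We show that $E\delta_2\le C/m$ by the usual resolvent argument (Pastur and Shcherbina, 2011). For smooth $\psi$, the Gaussian Poincar\'e inequality gives
\begin{equation}\label{poinc}
\mathrm{var}\{m^{-1}\tr\psi(\bar W_j)\}\le2m^{-3}E\tr|\psi'|^2(\bar W_j),
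\end{equation}
where $\psi'$ is the derivative. Put $R=\{\bar W_j-(\lambda+i\eta_0)I\}^{-1}$ and $\sigma=m^{-1}\tr R$. Gaussian integration by parts gives
\[
\{\bar S_j-(\lambda+i\eta_0+E\sigma)I\}ER=I+E\{(\sigma-E\sigma)R\}+m^{-1}ER^2 .
\]
By \eqref{poinc}, the last two terms have operator norm at most $C/m$. With $y=\operatorname{Im}E\sigma=\eta_0Eh_j(\lambda,\eta_0)$, it follows that
\[
y\le\|ER\|_{\op}\le(1+C/m)/(\eta_0+y).
\]
Since $2\eta_0^2=1$, this yields $Eh_j(\lambda,\eta_0)\le1+C/m$.

Next apply the inequality $\sup\phi^2\le\int\{\phi^2+(\phi')^2\}\,d\lambda$ to $\phi=h_j(\cdot,\eta_0)-Eh_j(\cdot,\eta_0)$, and integrate \eqref{poinc} over $\lambda$. For a block of size $N_j$ this gives $E\sup\phi^2\le CN_j/m^3$. Summing over blocks proves $E\delta_2\le C/m$.

For $\eta>\eta_0$, the function $\eta h_j(\cdot,\eta)$ is the convolution of $\eta_0h_j(\cdot,\eta_0)$ with a Cauchy density. Hence
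\begin{equation}\label{poisson}
\{\eta h_j(\lambda,\eta)\}^2\le(1+\delta_2)^2/2\qquad\text{for all } j,\ \lambda\text{ and }\eta\ge\eta_0 .
\end{equation}

\emph{Completing the square.} Rescale $c$ and $\lambda$ by $\sqrt m$, and put $D=\bar W_j-\lambda I$. We must bound
\[
\Lambda=2w'\bar g_jc-\|c\|^2\|w\|^2-\|Dw+\bar F_js\|^2 .
\]
If $\|c\|^2\le\eta_0^2\{1+h_j(\lambda,\eta_0)\}$, take $\eta=\eta_0$. Otherwise take $\eta>\eta_0$ with $\|c\|^2=\eta^2\{1+h_j(\lambda,\eta)\}$, which exists by continuity. Put $h=h_j(\lambda,\eta)$, $\tau=\|c\|^2-\eta^2$ and $M=(D^2+\eta^2I)^{-1}$. In both cases $\tau\le\eta^2h$ and $\|c\|^2\le3\eta^2$.

Substitute $\|c\|^2\|w\|^2=\eta^2\|w\|^2+\tau(1-\|s\|^2)$, and then maximize over $w$ without constraint. This gives
\[
\Lambda\le c'\bar g_j'M\bar g_jc-2c'\bar g_j'MD\bar F_js-\eta^2s'\bar F_j'M\bar F_js-\tau(1-\|s\|^2).
\]
The matrices $\eta^2M$ and $\eta MD$ are functions of $\bar W_j$ whose supremum and total variation are bounded by an absolute constant. So \eqref{qf} yields
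\[
\Lambda\le\|c\|^2h-\tau-(\eta^2h-\tau)\|s\|^2+C\delta_1\le\eta^2+\|c\|^2(h-1)+C\delta_1 .
\]
In the first case the right side is at most $1/2+3\delta_2/2+C\delta_1$. In the second it equals $(\eta h)^2+C\delta_1$, and \eqref{poisson} applies. Thus $\cG/m\le1/2+C(\delta_1+\delta_2)$.
\end{proof}

\begin{lem}\label{noise}
Let $(g,G)$ be standard Gaussian with one block of size $m$. Put
\[
J_l=\max_{\rank P=l}\{\|Pg\|^2-\|QGP\|^2\}.
\]
If $1\le r\le d$ and $d/m\to0$, there are random variables $\epsilon_m\to0$ in probability such that
\[
J_l\le lm(1/2+\epsilon_m)\ \text{ for all } l,\qquad J_r\ge rm(1/2-\epsilon_m).
\]
\end{lem}

\begin{proof}
Choose an orthonormal basis $w_1,\dots,w_l$ of the range of $P$ with $PGw_i=\lambda_iw_i$. The objective equals $\sum_i\{\|g'w_i\|^2-\|(G-\lambda_iI)w_i\|^2\}$. Each term is at most $\cG$, as we see by taking $s=0$ and $c=g'w_i$ in Lemma \ref{gain}. This proves the upper bound.

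For the lower bound, let $\psi(x)=(x^2+1/2)^{-1}$. Under the semicircle law on $[-2,2]$, the mean of $(x^2+t)^{-1}$ is $\{(1+4/t)^{1/2}-1\}/2$. Evaluating and differentiating at $t=1/2$ shows that $\psi$, $\psi^2$ and $x^2\psi^2$ have means $1$, $4/3$ and $1/3$. Let $\bar g_{(r)}$ consist of the first $r$ columns of $\bar g$, and put $V=\psi(\bar G)\bar g_{(r)}$. By \eqref{qf} and Wigner's semicircle law,
\[
V'\bar g_{(r)}=I+o_p(1),\qquad V'V=\tfrac43I+o_p(1),\qquad V'\bar G^2V=\tfrac13I+o_p(1)
\]
in operator norm. For the projection $P$ onto $\Span(V)$, we get $\|P\bar g\|^2\ge r\{3/4-o_p(1)\}$ and $\|Q\bar GP\|^2\le\|\bar GP\|^2=r\{1/4+o_p(1)\}$.
\end{proof}

\section{Proof of the Upper Bounds in Proposition \ref{main}}

If $u=q$, the two estimators coincide. Let $u<q$. Suppose that a constant $K_0\ge1$ satisfies
\begin{equation}\label{K0}
E\langle L,\widehat a-a\rangle^2\le K_0\|L\|^2
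\end{equation}
for all $L$, all $k\le u-d$, all block sizes with $n=k+m$, and all $\mu=(a,S)\in\cC_k$. By Fatou's lemma, $\Delta$ in Lemma \ref{limit} satisfies the same inequality. The vector $\zeta$ is centered and independent of $\xi$, and $\ell$ is a sum of squares of linear forms. Hence $E\ell(\cA\zeta+\cB\Delta)\le K_0E\ell(\cA\zeta+\cB g)$ for every subsequential limit, and $K\le K_0$. Exactness of the sequence is not used.

If $k=0$, then $\widehat a=a=0$. This gives $K\le1$ when $u=d$. Equality follows from the loss $\ell(b)=\|\Phi'b\|^2$ at a fixed parameter, for which the two risks are equal and positive by Lemma \ref{chart}(ii).

Now let $k\ge1$. Within each block, choose an orthonormal basis that diagonalizes both $S$ and a projection certifying $\mu\in\cC_k$. Let $\mathcal I_0$ be the set of $k$ indices in the range of that projection. The other rows of $a$ vanish. For $i\notin\mathcal I_0$, changing the sign of the $i$th basis vector is an isometry of $\cX$ that fixes $\mu$ and preserves $\cC_k$. So the law of $\widehat a-a$ is unchanged when its $i$th row changes sign, and this row is uncorrelated with every other row. Second moments exist because $\|\widehat a-a\|\le2|\xi|$.

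It is therefore enough to prove \eqref{K0} when $\|L\|=1$ and $L$ is supported on the rows in a set $\mathcal I\supset\mathcal I_0$ of size $k+1$. Let $\mathcal J$ be the set of the other $m-1$ rows. Since $\widehat a-a=g-\widehat QZ$,
\begin{equation}\label{mink}
\{E\langle L,\widehat a-a\rangle^2\}^{1/2}\le1+\{E\|(\widehat QZ)_{\mathcal I}\|^2\}^{1/2}.
\end{equation}
By \eqref{f},
\[
f(\mu+\xi)=\|(\widehat QZ)_{\mathcal I}\|^2+\Upsilon,\qquad \Upsilon=\|g_{\mathcal J}-\widehat a_{\mathcal J}\|^2+\|\widehat QW\widehat P\|^2 .
\]
Lemma \ref{chi} now gives
\begin{equation}\label{budget}
E\|(\widehat QZ)_{\mathcal I}\|^2\le md-E\Upsilon .
\end{equation}
Clearly $\Upsilon\ge0$. Since $\widehat a$ has rank at most $k$, we also have $\Upsilon\ge\|g_{\mathcal J}\|^2-k\|g_{\mathcal J}\|_{\op}^2$. By \eqref{wishart} with $N=m-1$, this gives $E\Upsilon\ge(m-1)d-k(\sqrt m+\sqrt d)^2$. Part (ii) follows, and with it the upper bound in (iii).

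For (iv) we need only consider $k=1$. Then $\widehat P=vv'$ for a unit vector $v$ supported on one block. Also $\widehat a=vc'$ with $c=Z'v$, and $\|\widehat QW\widehat P\|=\|(W-\lambda I)v\|$ with $\lambda=v'Wv$. Write $w=v_{\mathcal J}$. Since $S$ is diagonal,
\[
\Upsilon\ge\|g_{\mathcal J}-wc'\|^2+\|(W_{\mathcal{JJ}}-\lambda I)w+G_{\mathcal{JI}}v_{\mathcal I}\|^2 .
\]
Within each block, $G_{\mathcal{JI}}$ has at most two columns. They are standard Gaussian and independent of $(g_{\mathcal J},W_{\mathcal{JJ}})$. Where there are fewer than two, add independent Gaussian columns and pad the vector $s$ of Lemma \ref{gain} with zeros. We obtain $\Upsilon\ge\|g_{\mathcal J}\|^2-\max(\cG,0)$, with $\cG$ formed from $W_{\mathcal{JJ}}$. For $d\le m$, Lemma \ref{gain}, \eqref{mink} and \eqref{budget} give
\[
\sqrt K\le1+\big(m/2+d+C\sqrt{dm}\big)^{1/2}.
\]
This is the upper bound in (iv). \qed

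\section{Proof of the Lower Bounds and Proposition \ref{example}}

\emph{The limit for model \eqref{ex}.} Here $u_*=d$ and $k=u-d$. There are $k$ blocks of size one and one block of size $m$. In the proof of Lemma \ref{chart}, take the rows of $B$ to be the first $d$ coordinate vectors of $\R^{qp}$, the $l$th divided by $\Gamma_{ll}^{1/2}$. Then $A$ and $\Omega$ are diagonal, so each row of piece (d) splits into $d$ planes.

Consider the first plane of the $i$th singleton block. Its first coordinate is $(\Gamma_{11}/\omega_i)^{1/2}\dot\beta_{d+i,1}$. By \eqref{orbit}, the orbit direction in this plane is $(\rho\Gamma_{11}^{1/2},(\rho-\omega_i)\rho^{-1/2})$. With suitable signs, therefore,
\[
(\Gamma_{11}/\omega_i)^{1/2}\dot\beta_{d+i,1}=\gamma_iZ_{i1}+(1-\gamma_i^2)^{1/2}\zeta_i,\qquad
\gamma_i^2=\frac{(\omega_i-\rho)^2}{(\omega_i-\rho)^2+\rho^3\Gamma_{11}},
\]
where the $\zeta_i$ are distinct components of $\zeta$ and $\gamma_i>0$. Note that $\gamma_i\to1$ as $\rho\to0$.

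It follows that $\mu_T\to(a,0)$, where $a_{i1}=\gamma_ic_i$ for $i\le k$ and all other entries of $a$ vanish. Lemma \ref{limit} applies along the whole sequence and gives, jointly in $i\le k$,
\begin{equation}\label{coef}
(T\Gamma_{11}/\omega_i)^{1/2}(\bRE-\beta_T)_{d+i,1}\to\gamma_i(\widehat a-a)_{i1}+(1-\gamma_i^2)^{1/2}\zeta_i .
\end{equation}
The corresponding RRVAR limits are independent $\mathcal N(0,1)$ variables.

Fix $1\le j\le\min(k,m)$ and $\kappa\ne0$. Choose the $c_i$ so that $a_{i1}=\kappa$ for $i\le j$, and let $a_{i1}\to\infty$ for $j<i\le k$. For each value of $\xi$, the latter rows eventually lie in the range of $\widehat P$, since omitting one costs more than $|\xi|^2\ge f(\mu+\xi)$. What remains is the following \emph{reduced problem}. The projection omits $l$ of the first $j$ rows and has rank $l$ in the large block, and it maximizes
\begin{equation}\label{race}
\sum_{i\le j\text{ retained}}\|Z_i\|^2+J_l .
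\end{equation}
Here $Z_i$ is the $i$th row of $Z$, and $J_l$ is as in Lemma \ref{noise} and independent of these rows. The error $(\widehat a-a)_{i1}$ equals $g_{i1}$ for a retained row and $-\kappa$ for an omitted row. By \eqref{coef} with $\rho\to0$ and Fatou's lemma,
\begin{equation}\label{lower}
K\ge E\Big\{j^{-1/2}\sum_{i\le j}(\widehat a-a)_{i1}\Big\}^2,
\end{equation}
where the expectation refers to the reduced problem.

\medskip\noindent\emph{Proof that $K>1$.} Take $j=1$. Given $Z_{11}=x$, the row is omitted with probability $\varpi(x)=\Pr(x^2+\chi^2_{d-1}<J_1)$. Almost surely $J_1$ is positive, as we see by projecting onto an eigenvector of $G$, and it is bounded by a $\chi^2_{md}$ variable. So $\varpi$ is positive near zero and decays faster than any power. Let $\varphi$ be the standard normal density. The right side of \eqref{lower} is
\[
1+\int\{\kappa^2-(x-\kappa)^2\}\varpi(x)\varphi(x-\kappa)\,dx .
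\]
The integral of the second term over $\kappa\in\R$ is $\int x^2\varpi(x)\,dx>0$. Hence that term is positive for some $\kappa\ne0$. This completes Proposition \ref{main}(i).

\medskip\noindent\emph{Proof of the lower bounds in (iii) and (iv).} Take $j=r$ and $\kappa^2=(1/2-\delta)m$, with $0<\delta<1/2$ fixed. The first $r\le d$ rows of $g$ form a matrix of operator norm $O_p(\sqrt d)$. After enlarging $\epsilon_m$ in Lemma \ref{noise}, we therefore have $\|Z_i\|^2\le(1/2-\delta+\epsilon_m)m$ for all $i\le r$. Compare the maximizer of \eqref{race} with the choice that omits all $r$ rows. This gives
\[
(r-l)(1/2-\delta+\epsilon_m)+l(1/2+\epsilon_m)\ge r(1/2-\epsilon_m),
\]
that is, $(r-l)/r\le2\epsilon_m/\delta$. So $l/r\to1$ in probability, and the same is true when $\delta\to0$ slowly enough. The retained rows contribute at most $(\sum_{i\le r}g_{i1}^2)^{1/2}=O_p(\sqrt r)$ to the normalized sum in \eqref{lower}. That sum is thus $-\{1+o_p(1)\}\kappa\sqrt r$, and $K\ge\{1/2-o(1)\}rm$. This completes Proposition \ref{main}.

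\medskip\noindent\emph{Proof of Proposition \ref{example}.} Keep the last choice of $\kappa$. The first $r$ rows are exchangeable, so the first is omitted with probability $E(l/r)\to1$. Take the remaining $a_{i1}$ finite but so large that the full problem agrees with the reduced one with probability $1-o(1)$. Then $(\widehat a-a)_{11}=-\kappa$ with probability $1-o(1)$, and $\kappa^2=\{1/2-o(1)\}m$.

On the scale of \eqref{coef}, the RRVAR variance is one and the OLSVAR variance is $\Gamma_{11}(\Gamma^{-1})_{11}\le(1-\rho^2)^{-1}$. Parts (i) and (iii) follow for small $\rho$.

For (ii), let $\rho\to0$ with the dimensions and $a$ fixed. Then
\[
\tr\Sigma\sim\rho^{-1},\quad \tr(B'B)\sim\rho^{-1},\quad \tr\Gamma^{-1}\sim p\rho^{-1},\quad \tr\Omega\le d,\quad \omega_1/\Gamma_{11}\sim\rho^{-2}.
\]
By the covariance formulas in Proposition 5 of Samadi and Herath (2024), the OLSVAR risk is $\tr\Gamma^{-1}\tr\Sigma\sim p\rho^{-2}$, and the RRVAR risk is
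\[
\tr(B'B)\tr\Sigma+\tr(\Gamma^{-1}-B'B)\tr\Omega\sim\rho^{-2}.
\]
By \eqref{coef}, the REVAR risk is at least $(\omega_1/\Gamma_{11})\gamma_1^2E(\widehat a-a)_{11}^2$. Choosing $\rho$ small enough gives (ii). \qed

\section{Proof of Proposition \ref{repair}}

We work along a subsequence as in the proof of Lemma \ref{limit}. If $k=0$, then $\theta_*$ lies outside the closed set $\Theta_{u-1}$. So $\cM_{d,u-1}/T$ is bounded away from zero and $w_T\to1$. The limit of $\sqrt T(\widetilde\beta-\beta_T)$ is $\cA\zeta$. This proves the second assertion, and the first assertion when $k=0$.

Let $k\ge1$, and put $\delta_T=\dist(\mu_T,\cC_{k-1})$. Now $\theta_*\in\Theta_{u-1}$, so the minimizer of $D_T$ over $\Theta_{u-1}$ converges to $\theta_*$. Lemma \ref{chart} and \eqref{quad} give
\[
\cM_{d,u-1}=\{1+o(1)\}\delta_T^2+O(1+\delta_T).
\]
Hence $w_T-\delta_T^2/(\delta_T^2+\log T)\to0$. Along a further subsequence, $w_T$ tends to a nonrandom limit $w\in[0,1]$. If $w=0$, the limit is that of RRVAR.

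If $w>0$, then $\delta_T\to\infty$. We show below that $\cD$ is then a linear subspace. The limit of $\sqrt T(\widetilde\beta-\beta_T)$ is consequently obtained from that of RRVAR by applying the linear contraction $(1-w)I+w\pi_{\cD}$ to $\xi$. This cannot increase the covariance matrix, and the first assertion follows.

Write $\mu_T=(a,S)$. Let $P$ be a projection certifying $\mu_T\in\cC_k$, and use the notation of Section \ref{Schi} for this $P$. Let $v$ be a unit vector in the range of $P$ that is supported on one block. Using $P-vv'$ in the distance to $\cC_{k-1}$ gives
\[
\|a'v\|^2+\|(S-\lambda I)v\|^2\ge\delta_T^2\qquad\text{for all }\lambda\in\R .
\]
This is a symmetric form of Eising's (1984) distance to uncontrollability. Now let $Y=YP$ be block diagonal, and let $\widetilde S$ be symmetric and block diagonal. Apply the inequality to multiples of $Y'o$, as $o$ runs through an eigenbasis of $\widetilde S$ adapted to the blocks, and sum. We obtain
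\begin{equation}\label{sylv}
\|Ya\|^2+\|YS-\widetilde SY\|^2\ge\delta_T^2\|Y\|^2 .
\end{equation}
Put $\mathcal L_T=\cX^+\oplus\mathcal H\mu_T$. Along a further subsequence these subspaces converge to a subspace $\mathcal L$. We claim that $\cD=\mathcal L$.

First, let $h^++X\mu_T\in\mathcal L_T$ be bounded. Then \eqref{sylv} with $Y=QXP$ and $\widetilde S=S$ gives $X\to0$. The point $e^X(\mu_T+h^+)$ belongs to $\cC_k$ and equals $\mu_T+h^++X\mu_T+o(1)$. Hence $\mathcal L\subset\cD$.

Conversely, let $\mu_T+h=(\widetilde a,\widetilde S)\in\cC_k$ with $h$ bounded, and let $\widetilde P$ be its projection. For $Y=\widetilde QP$, both $Ya=\widetilde Q(a-\widetilde a)$ and $YS-\widetilde SY=\widetilde Q(S-\widetilde S)P$ are bounded. By \eqref{sylv}, $\widetilde QP\to0$. The two projections have equal rank, so $\widetilde P=e^XPe^{-X}$ for some $X\in\mathcal H$ with $X\to0$. Thus $\mu_T+h=e^Xy$ for some $y\in\cX^+$. Its components in $\cX^+$ and $\cX^-$ are $\cosh(X)y$ and $\sinh(X)y$, and therefore
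\[
h^-=\tanh(X)(\mu_T+h^+)=\{I+o(1)\}X\mu_T+o(1).
\]
Since $h^-$ is bounded, $h^-=X\mu_T+o(1)$. Hence $\cD\subset\mathcal L$, which proves the claim.

For the last assertion, fix a stable parameter of rank $d$ with $u(\theta)=u$. By Lemma \ref{chart}, $\Theta_u$ is a smooth manifold near it, and all nearby points of $\Theta_u$ have envelope dimension $u$. The stationary Gaussian VAR restricted to this manifold is locally asymptotically normal, with efficient limit $\cA\zeta$ for $\beta$. The local asymptotic minimax theorem (van der Vaart, 1998, Section 8.7) states that the worst local risk of any estimator, for a bowl-shaped loss, is at least the risk of the efficient limit. Apply it to truncations of $\ell(b)=\|\Phi'b\|^2$. By Lemma \ref{chart}(ii), $E\ell(\cA\zeta)=\cR(\bRR,\ell)>0$. So the worst-case ratio of any estimator is at least one. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt \parsep=0pt}
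\item Al-Ghattas, O. (2026), ``Risk reversal for least squares estimators under nested convex constraints'', arXiv:2601.16041.
\item Anderson, T. W. (2002), ``Canonical correlation analysis and reduced rank regression in autoregressive models'', {\em The Annals of Statistics}, 30, 1134--1154.
\item Bredon, G. E. (1972), {\em Introduction to Compact Transformation Groups}, Academic Press.
\item Chernoff, H. (1954), ``On the distribution of the likelihood ratio'', {\em The Annals of Mathematical Statistics}, 25, 573--578.
\item Cook, R. D., Forzani, L. and Zhang, X. (2015), ``Envelopes and reduced-rank regression'', {\em Biometrika}, 102, 439--456.
\item Cook, R. D., Li, B. and Chiaromonte, F. (2010), ``Envelope models for parsimonious and efficient multivariate linear regression'', {\em Statistica Sinica}, 20, 927--1010.
\item Davidson, K. R. and Szarek, S. J. (2001), ``Local operator theory, random matrices and Banach spaces'', in {\em Handbook of the Geometry of Banach Spaces}, Vol. 1, North-Holland, 317--366.
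\item Drton, M. (2009), ``Likelihood ratio tests and singularities'', {\em The Annals of Statistics}, 37, 979--1012.
\item Eck, D. J. and Cook, R. D. (2017), ``Weighted envelope estimation to handle variability in model selection'', {\em Biometrika}, 104, 743--749.
\item Eising, R. (1984), ``Between controllable and uncontrollable'', {\em Systems \& Control Letters}, 4, 263--264.
\item Evans, L. C. and Gariepy, R. F. (1992), {\em Measure Theory and Fine Properties of Functions}, CRC Press.
\item Foster, D. P. and George, E. I. (1994), ``The risk inflation criterion for multiple regression'', {\em The Annals of Statistics}, 22, 1947--1975.
\item Freyberger, J. and Kappenberg, J. (2026), ``Minimax choice of projection geometry under linear inequality constraints'', arXiv:2609.32725.
\item Guggenberger, P., Kleibergen, F., Mavroeidis, S. and Chen, L. (2012), ``On the asymptotic sizes of subset Anderson--Rubin and Lagrange multiplier tests in linear instrumental variables regression'', {\em Econometrica}, 80, 2649--2666.
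\item Ikawa, O., Sakai, T. and Tasaki, H. (2009), ``Weakly reflective submanifolds and austere submanifolds'', {\em Journal of the Mathematical Society of Japan}, 61, 437--481.
\item Jacobson, T. and Zou, H. (2023), ``Do predictor envelopes really reduce dimension?'', {\em Journal of Computational and Graphical Statistics}, 32, 528--541.
\item Klartag, B. (2018), ``Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets'', {\em The Journal of Geometric Analysis}, 28, 2008--2027.
\item Leeb, H. and P\"otscher, B. M. (2005), ``Model selection and inference: facts and fiction'', {\em Econometric Theory}, 21, 21--59.
\item L\"utkepohl, H. (2005), {\em New Introduction to Multiple Time Series Analysis}, Springer.
\item Pastur, L. and Shcherbina, M. (2011), {\em Eigenvalue Distribution of Large Random Matrices}, American Mathematical Society.
\item Samadi, S. Y. and Herath, H. M. W. B. (2024), ``Reduced-rank envelope vector autoregressive models'', {\em Journal of Business \& Economic Statistics}, doi:10.1080/07350015.2023.2260862. Numbering follows arXiv:2309.12902.
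\item van der Vaart, A. W. (1998), {\em Asymptotic Statistics}, Cambridge University Press.
\item Velu, R. P., Reinsel, G. C. and Wichern, D. W. (1986), ``Reduced rank models for multiple time series'', {\em Biometrika}, 73, 105--118.
\item Wang, L. and Ding, S. (2018), ``Vector autoregression and envelope model'', {\em Stat}, 7, e203.
\item Zhang, X. and Mai, Q. (2018), ``Model-free envelope dimension selection'', {\em Electronic Journal of Statistics}, 12, 2193--2216.
\end{list}

\end{document}
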